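\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\title{Sharp Convergence Rates of the Exterior Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
R.~Polyak proved that his exterior point method (EPM), with a fixed center and a fixed scaling parameter $k$, converges in value on convex problems with a bounded solution set and a Slater point. We determine how fast.

Under these assumptions alone, the error in the objective at the $s$-th iterate is $o(s^{-1/2})$. This cannot be improved, even with three variables and linear constraints.

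Slow convergence is exceptional. For almost every right-hand side the values and the multipliers converge linearly, for any center, any $k>0$ and any start. For almost every right-hand side and linear term of the objective, so do the primal iterates. No differentiability is needed.

For smooth problems with a second order condition, and without any rank condition, we prove a dichotomy. Either a strictly complementary multiplier exists and the rate is linear with an explicit ratio, or $ks(x_s-x^*)$ converges to the nonzero solution of an explicit quadratic program.
\end{abstract}
\maketitle

\section{Introduction}

The exterior distance function (EDF) was introduced by R.~Polyak in \cite{EDF}. It combines the logarithmic transformation of the objective from P.~Huard's method of centers \cite{Huard} with the modified barrier function \cite{MBF}. The corresponding exterior point method (EPM) is a multipliers method, and on the dual side it is a proximal method with an entropy-like distance.

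Two basic results on the EPM were obtained in \cite{EDF}. Theorem 6.1 there gives convergence in value for $C^1$ convex problems with a bounded solution set and a Slater point, but no rate. Theorem 7.1 there gives a linear rate. It requires $C^2$ data, a second order condition, independent active gradients, strict complementarity and a large scaling parameter.

The dual convergence theory of such methods goes back to A.~Iusem, B.~Svaiter and M.~Teboulle \cite{IST}, D.~Jensen and R.~Polyak \cite{JP}, and R.~Polyak and M.~Teboulle \cite{PT}. Estimates $o(1/s)$ for the dual values of proximal methods are found in \cite{Guler}, \cite{NRS}. For Bregman multipliers methods, global primal estimates for averages of the iterates were given by S.~Yan and N.~He \cite{YH} and by E.~Laude \cite{Laude}.

Linear rates with a fixed parameter are known under additional structure. A.~Iusem and M.~Teboulle \cite{IT} treated linear programs and objectives that are strongly convex at the optimum. M.~Powell \cite{Powell} analyzed the modified barrier method for linear programs. For Bregman proximal gradient methods, \cite{CDFS} allows nonunique solutions, provided that one of them is interior to the domain of the kernel. In \cite{HT} strict complementarity yields a linear rate for a Bregman splitting method in optimal transport.

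W.~Azizian, F.~Iutzeler, J.~Malick and P.~Mertikopoulos \cite{AIMM} studied explicit Bregman methods at boundary solutions, for Lipschitz operators with a second order condition. They showed that entropic methods are linear along sharp directions and only sublinear in general, and they found the exact $1/s$ asymptotics in a one-dimensional example.

This leaves open the question: \emph{how fast does the EPM itself converge under the assumptions that guarantee its convergence?} We give three answers.

First, in the worst case the error $|f(x_s)-f^*|$ is $o(s^{-1/2})$ and no smaller (Theorems \ref{T:upper} and \ref{T:lower}). The upper bound follows quickly from known estimates. The main work is the lower bound. It separates the EPM from the quadratic multipliers method, where this error is $o(1/s)$.

Second, in the typical case the rate is linear. For arbitrary convex data, possibly nonsmooth, this holds outside a null set of linear perturbations, and the null set does not depend on the parameters of the method (Theorem \ref{T:generic}). Behind this is a criterion that allows both the primal and the dual solutions to be nonunique (Theorem \ref{T:linear}).

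Third, for smooth problems we remove the rank condition, the restriction on the scaling parameter and strict complementarity. Without strict complementarity the rate is exactly $1/s$, and we find the leading term of the error (Theorem \ref{T:smooth}).

\section{Problem formulation and basic assumptions}

Let $f:\RR^n\to\RR$ be convex and let $c=(c_1,\dots,c_m)$ have concave components $c_i:\RR^n\to\RR$. Differentiability is not assumed unless stated. The problem is
\begin{equation}\label{P}
f^*=\min\{f(x)\mid x\in\Omega\},\qquad \Omega=\{x: c(x)\ge0\}.
\end{equation}
As in \cite{EDF}, we assume throughout:
\begin{enumerate}
\item[A.] The solution set $X^*$ is nonempty and bounded.
\item[B.] There is a point at which all $c_i$ are positive.
\end{enumerate}
Then the set $M^*$ of Lagrange multipliers of \eqref{P} is nonempty, convex and compact. We use such standard facts from \cite{CA} freely. Norms are Euclidean.

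We split the indices into three disjoint sets:
\begin{gather*}
P=\{i:\mu_i>0\text{ for some }\mu\in M^*\},\\
N=\{i:c_i(x)>0\text{ for some }x\in X^*\},
\end{gather*}
and the set $Z$ of the remaining ones. By convexity, $Z=\emptyset$ if and only if a strictly complementary primal-dual solution exists.

We need two known results.

\begin{lemma}[Mignot \cite{Mignot}]\label{L:M}
Let $\mathcal S$ be a monotone set-valued map on a Euclidean space, with nonempty values on an open set $U$. For almost every $z\in U$ the set $\mathcal S(z)$ is a single point $w$, and there is $C$ such that $\|w'-w\|\le C\|z'-z\|$ for all $z'$ near $z$ and all $w'\in\mathcal S(z')$.
\end{lemma}

This follows from the almost everywhere differentiability of a maximal monotone extension of $\mathcal S$.

\begin{lemma}[Azagra and Mudarra \cite{AM}]\label{L:AM}
Let $\Gamma\subset\RR^n$ be compact, let $\phi:\Gamma\to\RR$, and let $G:\Gamma\to\RR^n$ be continuous. Suppose that
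$$\phi(x')\ge\phi(x)+(G(x),x'-x),\qquad x,x'\in\Gamma,$$
and that equality implies $G(x)=G(x')$. Then there is a convex $C^1$ function on $\RR^n$ with values $\phi$ and gradients $G$ on $\Gamma$.
\end{lemma}

Whitney's $C^1$ condition is automatic here, because the difference of the two sides lies between $0$ and $(G(x')-G(x),x'-x)$.

\section{Exterior Point Method}

Fix a center $y\in\operatorname{int}\Omega$ with $\tau=f(y)>f^*$, and put $\Delta=\tau-f^*$. With the convention $\ln t=-\infty$ for $t\le0$, let
$$F(x)=-\ln(\tau-f(x)),\qquad F^*=-\ln\Delta,\qquad L(x,\la)=F(x)-(\la,c(x)).$$
The dual gap
$$g(\la)=F^*-\inf_xL(x,\la),\qquad \la\in\RR^m_+,$$
is convex, lower semicontinuous and nonnegative. Since $\partial F(x)=\partial f(x)/(\tau-f(x))$, it vanishes exactly on $L^*=\Delta^{-1}M^*$.

For $k>0$ the EDF is
$$\mathcal L(x,\la,k)=F(x)-k^{-1}\sum_{i=1}^m\la_i\ln(1+kc_i(x)).$$
Starting from $\la_0\in\RR^m_{++}$, the EPM computes
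\begin{equation}\label{EPM}
x_s\in\argmin_x\mathcal L(x,\la_{s-1},k),\qquad
\la_{i,s}=\frac{\la_{i,s-1}}{1+kc_i(x_s)},\qquad s\ge1.
\end{equation}
Any minimizer may be chosen. The update can be written as
\begin{equation}\label{upd}
\la_{i,s-1}-\la_{i,s}=k\la_{i,s}c_i(x_s).
\end{equation}
We use the Kullback--Leibler divergence
$$D(u,\la)=\sum_i\big(u_i\ln(u_i/\la_i)-u_i+\la_i\big),\qquad 0\ln0=0,$$
and the notation
$$g_s=g(\la_s),\qquad D_s=\min_{u\in L^*}D(u,\la_s),\qquad \nu_s=\sum_{i\notin P}\la_{i,s}.$$

The next lemma collects known facts (see \cite{EDF}, \cite{IST}, \cite{PT}). We include the proof because our data may be nonsmooth.

\begin{lemma}\label{L:basic}
\begin{enumerate}
\item[1)] The EPM is well defined, $\{x_s\}$ is bounded, and $x_s$ minimizes $L(\cdot,\la_s)$.
\item[2)] The following bounds hold:
\begin{gather}
g_{s-1}-g_s\ge k\sum_i\la_{i,s}c_i^2(x_s),\qquad s\ge2,\label{desc}\\
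D(u,\la_{s-1})-D(u,\la_s)\ge kg_s,\qquad u\in L^*,\ s\ge1.\label{fejer}
\end{gather}
\item[3)] There are $\underline\la,\overline\la>0$, independent of $k$ and $s$, such that $\la_{i,s}\ge\underline\la$ for $i\in P$ and $\sum_i\la_{i,s}\le\overline\la$.
\item[4)] The sequence $\la_s$ converges to some $\la^*\in L^*$. Moreover, $c_P(x_s)\to0$ and $\nu_s\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The set $\{x:f(x)\le\tau,\ c_i(x)\ge-1/k\ \forall i\}$ has the same recession cone as $X^*$, so it is compact. The EDF is lower semicontinuous, finite on $X^*$ and infinite outside this set. Hence $x_s$ exists and lies in this set. By the chain rule, the convex functions $\mathcal L(\cdot,\la_{s-1},k)$ and $L(\cdot,\la_s)$ have the same directional derivatives at $x_s$.

2) By 1), for $u\ge0$ we have
$$g(u)\ge F^*-L(x_s,u)=g_s+(c(x_s),u-\la_s).$$
Taking $u=\la_{s-1}$ and using \eqref{upd} gives \eqref{desc}. For $u\in L^*$ the left side of \eqref{fejer} equals
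$$\sum_i\big(k\la_{i,s}c_i(x_s)-u_i\ln(1+kc_i(x_s))\big)\ge k(c(x_s),\la_s-u)\ge kg_s .$$

3) Use $D(u,\la_s)\le D(u,\la_0)$ for a fixed $u\in L^*$ with support $P$.

4) By \eqref{fejer}, $g_s\to0$, so a cluster point $\la^*$ belongs to $L^*$. The sequence $D(\la^*,\la_s)$ is nonincreasing and tends to zero along a subsequence. Therefore it tends to zero, and $\la_s\to\la^*$. The rest follows from \eqref{upd}, 3) and the definition of $P$.
\end{proof}

From now on $\la^*$ denotes the limit of $\la_s$. Its support is exactly $P$.

\section{Convergence of the EPM in value}

\begin{theorem}\label{T:upper}
For any center, any $k>0$ and any $\la_0\in\RR^m_{++}$,
$$|F(x_s)-F^*|\le\frac1k\left(\frac{D_0}{s}+\sqrt{\frac{\overline\la D_0}{s-1}}\right),\qquad s\ge2.$$
Moreover, $g_s=o(s^{-1})$ and $|f(x_s)-f^*|=o(s^{-1/2})$.
\end{theorem}

\begin{proof}
By \eqref{desc} and \eqref{fejer}, the sequence $\{g_s\}_{s\ge1}$ is nonincreasing and its sum is at most $D_0/k$. Hence $g_s\le D_0/(ks)$ and $g_s=o(1/s)$. We have $F(x_s)-F^*=(\la_s,c(x_s))-g_s$. The Cauchy--Schwarz inequality and \eqref{desc} give
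\begin{equation}\label{val}
|F(x_s)-F^*|\le g_s+\sqrt{\overline\la\,g_{s-1}/k}.
\end{equation}
Finally, $f(x_s)-f^*=\Delta(1-e^{F^*-F(x_s)})$.
\end{proof}

In the quadratic multipliers method the dual steps have nonincreasing length \cite{Guler}, and this turns the same computation into the bound $o(1/s)$. The next section shows that no such improvement is possible for the EPM.

\section{The worst case}

\begin{theorem}\label{T:lower}
Let $k>0$, and let $\omega_s>0$ tend to zero. There are a convex $f\in C^1(\RR^3)$ and three linear constraints satisfying A and B, a center $y$ and a vector $\la_0\in\RR^3_{++}$ for which the EPM gives
$$\limsup_{s\to\infty}\frac{\sqrt s\,|f(x_s)-f^*|}{\omega_s}=\infty .$$
\end{theorem}

By \eqref{val}, the dual estimate $o(1/s)$ is then sharp as well.

We first prescribe the trajectory and then interpolate the objective, a strategy used for other methods in \cite{BP}. The mechanism resembles delayed loss of stability in slow-fast systems. The first multiplier drifts slowly. The second repeatedly becomes exponentially small and then returns. Each return produces a jump of the third.

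It is enough to treat $k=1$ and $c(x)=x$. For other $k$, take $c(x)=x/k$ and multiply $\la_0$ by $k$.

\subsection*{The trajectory}
Let $\kappa\in(0,1)$ be a small absolute constant, fixed in Lemma \ref{L:R}. Let $T_0=3$, and let $T_1,T_2,\dots$ be multiples of $4$ with $T_j\ge20T_{j-1}$, chosen inductively below. Put
$$\eps_j=4^{-j}/T_j,\qquad \delta_j=\sqrt{\kappa\eps_j/8}.$$
In this section $C$ denotes positive absolute constants. They do not depend on $\kappa$ or on the $T_j$.

We define $x_s=(p_s,q_s,r_s)$ for $s\ge1$. The vectors $\la_s=(\alpha_s,\eta_s,\beta_s)$ are then obtained from $\la_0=(1,\kappa,1)$ by the update in \eqref{EPM}. Let
$$p_s=\sum_{j\ge0}2^{-j}T_j^{-1}e^{-s/T_j}.$$
Let $(q_s,r_s)=(1,0)$, except during the following cycles $j=1,2,\dots$, where $T=T_j$:
$$
\begin{array}{lll}
\text{growth:}&(q_s,r_s)=(-1/2,\,0),& T<s\le S_j;\\[2pt]
\text{burst:}&(q_s,r_s)=(-2^{-l-1},\,\delta_j2^{-l}),& s=S_j+l,\ 1\le l\le T;\\[2pt]
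\text{reset:}&(q_s,r_s)=(lT^{-3/2},\,0),& s=S_j+T+l,\ 1\le l\le T.
\end{array}
$$
Here $S_j$ is the first $s>T$ with $\eta_s\ge\kappa\eps_j$. The cycle ends at $E_j=S_j+2T$. Put $E_0=0$.

Between cycles $\eta_s$ is halved at each step, and during growth it is doubled. Thus $\eta_T=K_j2^{-T}$, where $K_j$ depends only on $\kappa$ and the earlier cycles. It follows that for large $T$
$$1.9\,T\le S_j\le2T,\qquad \kappa\eps_j\le\eta_{S_j}<2\kappa\eps_j .$$
The burst increases $\eta$ by a factor of at most $2$. The first half of the reset multiplies it by at most $e^{-\sqrt T/16}$. We choose $T=T_j$ so large that, in addition,
\begin{equation}\label{eta}
\begin{aligned}
\eta_s&\le4\kappa\eps_j&&\text{on }[T/2,T_{j+1}],\\
\eta_s&\le\kappa\eps_jT^{-2}&&\text{on }[T/2,3T/2]\cup[E_j-T/2,T_{j+1}],
\end{aligned}
\end{equation}
and $\omega_s\le4^{-j}$ for all $s\ge T_j$.

All $x_s$ lie in $[-1/2,1]^3$. Since $\sum p_s\le2$ and $\sum r_s\le1$, the sequences $\alpha_s$ and $\beta_s$ are nonincreasing and stay in $[e^{-2},1]$. Also $\eta_s\le1$, $\eta_s\to0$, and $\eta$ has finite total variation.

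Extend all sequences linearly between integers. For distinct integers $s,t\ge1$ let
$$R=\int_s^t(\la(u)-\la_s,\dot x(u))\,du,\qquad
Y=\eta_s^2(q_t-q_s)^2+(r_t-r_s)^2 .$$

\begin{lemma}\label{L:R}
If $\kappa$ is small enough, then for all such $s,t$
$$R\ge\gamma\big((p_t-p_s)^2+Y\big),\qquad\gamma=e^{-2}/4 .$$
\end{lemma}

\begin{proof}
Let $a=\min\{s,t\}$, $h=|t-s|$ and $I=[a,a+h]$. Split $R=R^p+R^q+R^r$ by coordinates. For either order of $s$ and $t$, the term $R^p$ is the integral of $\dot\alpha(v)\dot p(u)$ over the triangle
$$\{(v,u)\in I^2: v\text{ lies between }s\text{ and }u\}.$$
The same holds for $R^q$ and $R^r$.

On an interval $(l-1,l)$ we have, for every $j\ge0$,
$$-\dot\alpha=\alpha_lp_l\ge e^{-2}p_l,\qquad
2^{-j}T_j^{-2}e^{-l/T_j}\le-\dot p\le p_l .$$
Hence $R^p\ge2\gamma(p_t-p_s)^2$. Keeping only $u,v\le a+\min\{h,T_j\}$ in the double integral, we also get
\begin{equation}\label{clock}
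R^p\ge C^{-1}\eps_je^{-2a/T_j}\min\{1,h/T_j\}^2,\qquad j\ge0.
\end{equation}
We show that in all cases but the last one below
\begin{equation}\label{dom}
W:=|R^q|+|R^r|+Y\le C\kappa R^p .
\end{equation}
Integration by parts gives the rough bound
\begin{equation}\label{rough}
W\le C\Big(\sup_I\eta+\Var_I\eta+\big(\sup_Ir+\Var_I\beta\big)^2\Big).
\end{equation}
If $a\ge T_j/2$ with $j\ge1$, the right side is at most $C\kappa\eps_j$.

\emph{Case 1: $E_j<a<T_{j+1}/2$ for some $j\ge0$.} If $I\subset[a,T_{j+1}]$, then $q$ and $r$ are constant on $I$, and $W=0$. Otherwise $h\ge T_{j+1}/2$, and \eqref{rough} gives $W\le C(\eta_a+\kappa\eps_{j+1})$. Since $E_j\le4T_j$ and $2/T_j<\ln2$,
$$\eta_a\le3\kappa\eps_j2^{E_j-a}\le C\kappa\eps_je^{-2a/T_j}.$$
Now \eqref{dom} follows from \eqref{clock} for $j$ and $j+1$.

In the remaining cases $T/2\le a\le E_j\le4T$, where $T=T_j$ and $j\ge1$. Then $R^p\ge C^{-1}\eps_j\min\{1,h/T\}^2$.

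\emph{Case 2: $h\ge T/4$.} Here \eqref{dom} follows from $W\le C\kappa\eps_j$.

If $h<T/4$, then $I$ is contained in one of the overlapping intervals
\begin{align*}
I_1&=[T/2,\,3T/2],& I_2&=[T+1,\,S_j+T],\\
I_3&=[S_j+T/2,\,E_j],& I_4&=[E_j-T/2,\,E_j+T/4].
\end{align*}

\emph{Case 3: $I\subset I_1$ or $I\subset I_4$.} Here $r=0$, $\beta$ is constant, and $\eta$ has at most two monotone pieces. By \eqref{eta} and \eqref{rough}, $W\le C\kappa\eps_jT^{-2}$. This gives \eqref{dom}, because $h\ge1$.

\emph{Case 4: $I\subset I_3$.} Here
$$|\dot q|\le2T^{-3/2},\qquad|\dot\eta|\le4\kappa\eps_jT^{-1/2},\qquad|\dot r|,|\dot\beta|\le\delta_j/T .$$
Therefore $W\le C\kappa\eps_jh^2/T^2$, and \eqref{dom} holds.

\emph{Case 5: $I\subset I_2$.} During growth $\dot q=\dot r=\dot\beta=0$ and $\dot\eta>0$. On the $l$-th step of the burst $\dot q=2^{-l-1}$ and $\dot\eta=2^{-l-1}\eta_{S_j+l}$. So on all of $I_2$
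$$\dot q\ge0,\qquad\dot\eta\ge\kappa\eps_j\dot q,\qquad|\dot r|,|\dot\beta|\le2\delta_j\dot q .$$
With $V=\kappa\eps_j(q_t-q_s)^2$, this gives $R^q\ge V/2$, $|R^r|\le V/4$ and $Y\le(16\kappa\eps_j+1/2)V\le V$. Hence $R\ge R^p+Y/4$.

Fix $\kappa$ so that $C\kappa\le1/2$ in \eqref{dom}. Then $R\ge R^p/2+Y$ in Cases 1--4, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Let $\rho=\gamma/6$ and $F_s=\rho\int_1^s(\la,\dot x)\,du$. Integration by parts shows that $F_s$ converges, since $(\la_s,x_s)\to0$ and $\la$ has finite variation.

For $s\ne t$ put $z=(\la_s,x_t-x_s)$. Then $z^2\le3((p_t-p_s)^2+Y)$ and $|\rho z|\le1/2$. By Lemma \ref{L:R},
\begin{align*}
F_t-F_s=\rho z+\rho R&\ge\rho z+(\rho z)^2+\tfrac12\rho\gamma(p_t-p_s)^2\\
&\ge-\ln(1-\rho z)+\tfrac12\rho\gamma(p_t-p_s)^2 .
\end{align*}
Put $\phi_s=-e^{-F_s}$ and $G_s=\rho e^{-F_s}\la_s$. Exponentiating, we find $\gamma'>0$ such that for all $s,t$
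\begin{equation}\label{jet}
\phi_t\ge\phi_s+(G_s,x_t-x_s)+\gamma'(p_t-p_s)^2 .
\end{equation}

Let $\Gamma$ be the closure of $\{x_s\}$. Since $p_s$ decreases strictly to zero, the points $x_s$ are distinct and isolated, and all other points of $\Gamma$ have $p=0$. Assign $(\phi_s,G_s)$ to $x_s$, and assign $\lim(\phi_s,G_s)$ to the other points. These data are continuous on $\Gamma$, and \eqref{jet} extends to $\Gamma$. Two distinct points of $\Gamma$ with the same $p$ have the same $G$. So Lemma \ref{L:AM} gives a convex $f\in C^1(\RR^3)$ with these values and gradients.

Add $\dist(x,[-1,1]^3)^2$ to $f$. This keeps the data and makes $f$ coercive, so A and B hold. The feasible point $(0,1,0)=\lim x_{T_j}$ has $f<0$. Hence some $y\in\RR^3_{++}$ has $f(y)=0$.

For this center $F(x_s)=F_s$ and $\nabla F(x_s)=\rho\la_s$. Thus $x_s$ is a stationary point of the strictly convex function $\mathcal L(\cdot,\rho\la_{s-1},1)$. By induction, the EPM started at $\rho\la_0$ generates exactly $(x_s,\rho\la_s)$.

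We have $p_{s-1}-p_s\le C/s^2$, because $T^{-2}e^{-s/T}\le C/s^2$ for all $T>0$. At $s=S_j+1$ the coordinate $q$ increases and $r$ jumps by $\delta_j/2$. Therefore
$$F_{S_j+1}-F_{S_j}\ge\rho\big(e^{-2}\delta_j/2-CT_j^{-2}\big).$$
Here $T_j^{-2}=o(\delta_j)$, since $T_j\ge20^j$. So there is $\gamma''>0$ such that, for all large $j$, one of $s=S_j$ and $s=S_j+1$ satisfies $\sqrt s\,|f(x_s)-f^*|\ge\gamma''2^{-j}$. As $\omega_s\le4^{-j}$ for this $s$, the theorem follows.
\end{proof}

\section{Linear convergence without smoothness}

The value function $v(b)=\inf\{f(x)\mid c(x)\ge b\}$ is convex, nondecreasing and finite near $0$, and $\partial v(0)=M^*$. Consider the condition that, for some $C$ and all small $b$,
\begin{equation}\label{Q}
v(b)\le v(0)+\max_{\mu\in M^*}(\mu,b)+C\|b\|^2 .
\end{equation}
It is the primal form of quadratic growth of the dual gap, a standard hypothesis for the quadratic proximal method. For the EPM it has to be combined with strict complementarity.

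\begin{theorem}\label{T:linear}
For any center and any $\la_0\in\RR^m_{++}$ the following statements hold.
\begin{enumerate}
\item[1)] If $Z=\emptyset$ and \eqref{Q} holds, then there is $\chi>0$ such that for every $k>0$
$$\|\la_s-\la^*\|+|f(x_s)-f^*|=O\big((1+\chi k)^{-s/2}\big).$$
\item[2)] If $Z\ne\emptyset$, then for every $k>0$
$$\|\la_s-\la^*\|^{1/s}\to1,\qquad\sum_s\dist(x_s,X^*)=\infty .$$
In particular, neither the primal nor the dual sequence converges linearly to a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $V(b)=-\ln(\tau-v(b))=\inf\{F(x)\mid c(x)\ge b\}$. By \eqref{Q}, there is $C'>0$ such that for small $b$
$$V(b)\le F^*+\max_{u\in L^*}(u,b)+C'\|b\|^2 .$$
Also $g(\la)\ge F^*-V(b)+(\la,b)$ for $\la\ge0$. Let $u_s$ be the Euclidean projection of $\la_s$ on $L^*$, and take $b=(\la_s-u_s)/(2C')$. The maximum above is then attained at $u_s$. So for large $s$
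$$g_s\ge\|\la_s-u_s\|^2/(4C').$$

Since $Z=\emptyset$, there are $\bar x\in X^*$ and $\sigma>0$ with $c_i(\bar x)\ge\sigma$ for all $i\notin P$. Hence
$$g_s\ge F^*-L(\bar x,\la_s)=(\la_s,c(\bar x))\ge\sigma\nu_s .$$
From $\ln t\le t-1$ and Lemma \ref{L:basic} we get, for large $s$,
$$D_s\le D(u_s,\la_s)\le\frac{\|\la_s-u_s\|^2}{\underline\la}+\nu_s\le\frac{g_s}{\chi},
\qquad\frac1\chi=\frac{4C'}{\underline\la}+\frac1\sigma .$$
Now \eqref{fejer} gives $D_{s-1}\ge D_s+kg_s\ge(1+\chi k)D_s$. Thus $D_s$ and $g_s$ are $O((1+\chi k)^{-s})$. The bound on the values follows from \eqref{val}. By \eqref{upd} and \eqref{desc}, $\|\la_{s-1}-\la_s\|^2\le k\overline\la g_{s-1}$, and summation gives the bound on the multipliers.

2) Let $\bar x_s=(x_1+\dots+x_s)/s$. By concavity, for every $i$,
\begin{equation}\label{prod}
\frac{\la_{i,0}}{\la_{i,s}}=\prod_{t=1}^s(1+kc_i(x_t))\le(1+kc_i(\bar x_s))^s .
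\end{equation}
The multipliers are bounded, so all cluster points of $\bar x_s$ are feasible. By Theorem \ref{T:upper} they belong to $X^*$.

Take $i\in Z$. Then $c_i=0$ on $X^*$, so $c_i(\bar x_s)\to0$, and \eqref{prod} gives $\la_{i,s}^{1/s}\to1$. Since $\la_i^*=0$, this proves the first claim. The product in \eqref{prod} tends to infinity, while $c_i(x_t)=O(\dist(x_t,X^*))$. This proves the second.
\end{proof}

Condition \eqref{Q} cannot be dropped from 1). In the example of Section 5 we have $P=\{1,3\}$ and $(0,1,0)\in X^*$, so $Z=\emptyset$ there.

We now show that both hypotheses of 1) hold almost always. Consider the family
\begin{equation}\label{Pab}
\min\{f(x)-(a,x)\mid c(x)\ge b\}.
\end{equation}
Assumption B holds for $b$ in an open convex set $U_2$. For such $b$, assumption A says that the recession function of $f$ exceeds $(a,h)$ at every unit vector $h$ in the common recession cone of the functions $-c_i$. This defines an open convex set $U_1$ of vectors $a$. So \eqref{Pab} satisfies A and B exactly on the neighborhood $U=U_1\times U_2$ of the origin.

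The use of Mignot's theorem for generic rates goes back to R.~T.~Rockafellar's work on the quadratic proximal method \cite{Rock}. Here we must also control the multipliers that tend to zero.

\begin{theorem}\label{T:generic}
Apply the EPM to \eqref{Pab}. The exceptional sets below do not depend on $y$, $k$ or $\la_0$.
\begin{enumerate}
\item[1)] For every $a\in U_1$, in particular for $a=0$, and almost every $b\in U_2$, the conclusion of Theorem \ref{T:linear}, item 1), holds.
\item[2)] For almost every $(a,b)\in U$ that conclusion holds, the primal-dual solution is unique, and for every $k>0$
$$\|x_s-x^*\|=O\big((1+\chi k)^{-s/2}\big).$$
Moreover, there is $C_0$, independent of $k$ and $\la_0$, such that for $k\ge C_0$ and all large $s$
\begin{equation}\label{ck}
\max\{\|x_s-x^*\|,\|\la_s-\la^*\|\}\le C_0k^{-1}\|\la_{s-1}-\la^*\| .
\end{equation}
\end{enumerate}
\end{theorem}

The bound \eqref{ck} has the same form as the one in \cite[Theorem 7.1]{EDF}, but no smoothness is assumed.

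\begin{proof}
1) Let $v_a(b)$ be the optimal value of \eqref{Pab}. On $U$ it is finite, concave in $a$ and convex in $b$, hence continuous. Let $e_i$ be the $i$-th coordinate vector.

Suppose that $i\in Z$ at $(a,b)\in U$. Then a subgradient of $v_a$ at $b$ has zero $i$-th component, so $v_a(b+te_i)\ge v_a(b)$ for all $t$. By monotonicity, equality holds for $t\le0$. For $t>0$ with $b+te_i\in U_2$ the inequality is strict. Otherwise a solution for $b+te_i$ would be a solution for $b$ with slack in the $i$-th constraint.

The points of $U$ with these two properties form a Borel set, since it suffices to test rational $t$. Each line in the direction $e_i$ contains at most one of them. By Fubini's theorem, $Z=\emptyset$ for almost every $b$ when $a$ is fixed, and also for almost every $(a,b)$.

Apply Lemma \ref{L:M} to $\partial v_a$. For almost every $b$ we have $\partial v_a(b)=\{\mu\}$, and for $b'$ near $b$ and $\mu'\in\partial v_a(b')$,
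\begin{equation}\label{Qgen}
v_a(b')-v_a(b)\le(\mu',b'-b)\le(\mu,b'-b)+C\|b'-b\|^2 .
\end{equation}
This is \eqref{Q}, and 1) follows.

2) Let $\mathcal S(a,b)$ be the set of primal-dual solutions $(x,\mu)$ of \eqref{Pab}. It is nonempty on $U$. Take $(x,\mu)\in\mathcal S(a,b)$ and $(x',\mu')\in\mathcal S(a',b')$. Adding the inequalities which say that $x$ and $x'$ minimize their Lagrangians, and then using complementarity, we get
\begin{align*}
0&\le(a-a',x-x')+(\mu-\mu',c(x)-c(x'))\\
&\le(a-a',x-x')+(\mu-\mu',b-b').
\end{align*}
So $\mathcal S$ is monotone. At almost every point of $U$ we therefore have both $Z=\emptyset$ and the conclusion of Lemma \ref{L:M}. Fix such a point and, changing notation, let it be $(0,0)$. As in \eqref{Qgen}, condition \eqref{Q} holds, so Theorem \ref{T:linear} applies.

Put $\mu_s=(\tau-f(x_s))\la_s$. Since $x_s$ minimizes $L(\cdot,\la_s)$, there are supergradients $\xi_{i,s}$ of $c_i$ at $x_s$ with $\sum_i\mu_{i,s}\xi_{i,s}\in\partial f(x_s)$. They are bounded in $s$. Define
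$$a_s=\sum_{i\in N}\mu_{i,s}\xi_{i,s},\qquad b_{P,s}=c_P(x_s),\qquad b_{N,s}=0 .$$
By Lemma \ref{L:basic}, $(a_s,b_s)\to0$. The point $x_s$, with multiplier $\mu_{P,s}$, solves the reduced problem
\begin{equation}\label{red}
\min\{f(x)-(a_s,x)\mid c_P(x)\ge b_{P,s}\}.
\end{equation}

Let $\mathcal B$ be a ball around $x^*$ on which $c_N>0$, and let $\mathcal B'$ be the concentric ball of half the radius. For large $s$, problem \eqref{Pab} with data $(a_s,b_s)$ has solutions, and all of them lie in $\mathcal B'$. They are local, hence global, solutions of \eqref{red}. So the two problems have the same value and the same solutions in $\mathcal B$.

The solution set of \eqref{red} is convex, meets $\mathcal B'$ and misses $\mathcal B\setminus\mathcal B'$. Therefore it lies in $\mathcal B'$. In particular $c_N(x_s)>0$, and
$$(x_s,(\mu_{P,s},0))\in\mathcal S(a_s,b_s).$$
Thus $x_s\to x^*$. The bound of Lemma \ref{L:M} and the Lipschitz continuity of the data near $x^*$ give, for large $s$,
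$$\|x_s-x^*\|+\|\la_s-\la^*\|\le C(\|c_P(x_s)\|+\nu_s),$$
where $C$ depends only on the problem and the center.

In \eqref{upd} we have $\la_{i,s}\to\la_i^*>0$ for $i\in P$, and $c_i(x_s)\to c_i(x^*)>0$ for $i\in N$. So for a constant $C_0$ of the same kind and large $s$,
$$\|x_s-x^*\|+\|\la_s-\la^*\|\le\frac{C_0}{2k}\|\la_{s-1}-\la_s\| .$$
With Theorem \ref{T:linear} this gives the rate for $x_s$. For $k\ge C_0$ the triangle inequality gives \eqref{ck}.
\end{proof}

\section{Convergence rate of the EPM for smooth problems}

Let $f,c_i\in C^2$ and $x^*\in X^*$. Let $J$ be the Jacobian of $c$ at $x^*$, with row blocks $J_P,J_Z,J_N$. If $P=\emptyset$, then $\ker J_P=\RR^n$. We assume that for some $\mu\in M^*$
\begin{equation}\label{SO}
\nabla^2f(x^*)-\sum_i\mu_i\nabla^2c_i(x^*)\ \text{ is positive definite on }\ker J_P .
\end{equation}
The setting of \cite[Theorem 7.1]{EDF} is the case where, in addition, $Z=\emptyset$, $J_P$ has full row rank, and $k$ is large.

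Put
$$H=\nabla^2_{xx}L(x^*,\la^*),\qquad\Lambda=\diag(\la_i^*)_{i\in P},\qquad E=J_P^T\Lambda J_P .$$
The matrices $\nabla^2f$ and $-\nabla^2c_i$ are positive semidefinite, $\nabla^2F(x^*)\succeq\Delta^{-1}\nabla^2f(x^*)$, and $\la^*$ has support $P$. So $H$ is positive semidefinite, and by \eqref{SO} it is positive definite on $\ker J_P=\ker E$. Hence $H+kE$ is positive definite for every $k>0$.

Let $\theta$ be the largest number such that $Hz=\theta Ez$ for some $z\ne0$, with $\theta=0$ if $E=0$. Let $\sigma=\min_{i\in N}c_i(x^*)$, with $\sigma=\infty$ if $N=\emptyset$.

The degenerate case rests on the following lemma. Its proof is a Lyapunov argument of the kind used in stochastic approximation (see \cite{Benaim}).

\begin{lemma}\label{L:LV}
Let $Q$ be symmetric and positive semidefinite. Let $u_s$ be a bounded sequence of positive vectors such that for all $i$
\begin{equation}\label{LV}
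u_{i,s}-u_{i,s-1}=s^{-1}u_{i,s}\big(1-(Qu_s)_i+o(1)\big).
\end{equation}
Then every cluster point $u$ satisfies $(Qu)_i\ge1$ and $u_i((Qu)_i-1)=0$ for all $i$.
\end{lemma}

\begin{proof}
For $u\ge0$ let
$$\Phi(u)=\tfrac12(Qu,u)-\sum_iu_i,\qquad\Psi(u)=\sum_iu_i(1-(Qu)_i)^2 .$$
By \eqref{LV}, $u_s-u_{s-1}=O(1/s)$ and
\begin{equation}\label{Lyap}
\Phi(u_s)-\Phi(u_{s-1})=-s^{-1}(\Psi(u_s)+o(1)).
\end{equation}
If two zeros $u,u'$ of $\Psi$ have the same support, then $(Q(u-u'),u-u')=0$, so $Qu=Qu'$. Also $\Phi(u)=-\frac12(Qu,u)=\Phi(u')$. Thus $Qu$ and $\Phi(u)$ take finitely many values on the zeros of $\Psi$.

Suppose that $\Phi(u_s)$ does not converge. Choose a level $\phi$ strictly between its lower and upper limits and different from those values. There are infinitely many $s$ with $\Phi(u_{s-1})\le\phi<\Phi(u_s)$. Along them $\Phi(u_s)\to\phi$, and $\Psi(u_s)\to0$ by \eqref{Lyap}. This contradicts the choice of $\phi$.

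Suppose that $\Psi(u_s)\ge2\eps>0$ for infinitely many $s$. The increments of $\Psi(u_t)$ are $O(1/t)$, so there is $\vartheta>0$ such that $\Psi(u_t)\ge\eps$ for $s\le t\le(1+\vartheta)s$. By \eqref{Lyap}, $\Phi$ drops by a fixed amount on each of these intervals with $s$ large. This contradicts the convergence of $\Phi(u_s)$.

So all cluster points are zeros of $\Psi$. The bounded sequence $Qu_s$ has finitely many cluster points and vanishing increments, hence it converges. If $\lim(Qu_s)_i<1$, then $u_{i,s}\ge(1+\eps/s)u_{i,s-1}$ for some $\eps>0$ and all large $s$. This contradicts boundedness.
\end{proof}

\begin{theorem}\label{T:smooth}
Let $f,c_i\in C^2$ and let \eqref{SO} hold. Then $X^*=\{x^*\}$, and $x_s\to x^*$ for any center, any $k>0$ and any $\la_0\in\RR^m_{++}$. Moreover:
\begin{enumerate}
\item[1)] If $Z=\emptyset$, then
$$\limsup_{s\to\infty}\big(\|x_s-x^*\|+\|\la_s-\la^*\|\big)^{1/s}\le\max\Big\{\frac{\theta}{\theta+k},\ \frac1{1+k\sigma}\Big\}<1 .$$
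\item[2)] If $Z\ne\emptyset$, then
$$\lim_{s\to\infty}ks(x_s-x^*)=w,\qquad\lim_{s\to\infty}(ks)^2g_s=\tfrac12(Hw,w),$$
where $w\ne0$ is the unique solution of
\begin{equation}\label{QP}
\min\big\{\tfrac12(Hw,w)\mid J_Pw=0,\ (\nabla c_i(x^*),w)\ge1,\ i\in Z\big\}.
\end{equation}
Also $s\|\la_s-\la^*\|$ stays between two positive constants.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar x$ be a solution of \eqref{P} or a cluster point of $\{x_s\}$. By Lemma \ref{L:basic} and Theorem \ref{T:upper}, $f(\bar x)=f^*$ and $c_P(\bar x)=0$. So $\bar x$ minimizes $L(\cdot,\la^*)$, and this function is constant on $[x^*,\bar x]$. Each of its convex summands is then affine on the segment, so $c_P=0$ there. Hence $z=\bar x-x^*$ satisfies $J_Pz=0$ and $(Hz,z)=0$, that is, $z=0$. Thus $X^*=\{x^*\}$ and $z_s:=x_s-x^*\to0$.

We first derive three estimates, valid for large $s$ and common to both items. Constants may depend on $k$. From $\nabla_xL(x_s,\la_s)=\nabla_xL(x^*,\la^*)=0$ we get
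\begin{equation}\label{lin}
Hz_s=J^T(\la_s-\la^*)+o(\|z_s\|).
\end{equation}
Let $\Pi$ be the orthogonal projector on $\ker J_P$, and let $|z|_E=(Ez,z)^{1/2}$. By \eqref{lin}, $\Pi Hz_s=O(\nu_s)+o(\|z_s\|)$. The map $z\mapsto(\Pi Hz,J_Pz)$ is injective, so
\begin{equation}\label{e1}
\|z_s\|=O(|z_s|_E+\nu_s).
\end{equation}

Let $\zeta_s=k\sum_{i\notin P}\la_{i,s}|c_i(x_s)|$. Then $|\nu_{s-1}-\nu_s|\le\zeta_s=O(\nu_s)$. Subtract \eqref{lin} at two consecutive steps, and use \eqref{upd} and $c_P(x_s)=J_Pz_s+O(\|z_s\|^2)$. This gives
$$(H+kE)z_s=Hz_{s-1}+O(\zeta_s)+o(\|z_s\|+\|z_{s-1}\|).$$
Diagonalizing the forms $H$ and $E$ simultaneously, we see that
$$|(H+kE)^{-1}Hz|_E\le\frac{\theta}{\theta+k}|z|_E .$$
Together with \eqref{e1} this yields
\begin{equation}\label{e2}
|z_s|_E\le\Big(\frac{\theta}{\theta+k}+o(1)\Big)|z_{s-1}|_E+O(\zeta_s)+o(\nu_s).
\end{equation}

The third estimate replaces the rank condition. Let $h_s=\la_{P,s}-\la_P^*$. By \eqref{lin}, $J_P^Th_s=O(\|z_s\|+\nu_s)$. For $\xi\in\ker J_P^T$ the first order terms cancel in
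$$\sum_{i\in P}\xi_i\ln\frac{\la_{i,s}}{\la_i^*}=\sum_{t>s}\sum_{i\in P}\xi_i\ln(1+kc_i(x_t))=O\Big(\sum_{t>s}\|z_t\|^2\Big).$$
The left side is $(\xi,\Lambda^{-1}h_s)+O(\|h_s\|^2)$. If $J_P^Th=0$ and $\Lambda^{-1}h\perp\ker J_P^T$, then $(h,\Lambda^{-1}h)=0$ and $h=0$. Therefore
\begin{equation}\label{e3}
\|\la_s-\la^*\|=O\Big(\|z_s\|+\nu_s+\sum_{t>s}\|z_t\|^2\Big).
\end{equation}

1) For $i\in N$ we have $\la_{i,s}/\la_{i,s-1}\to(1+kc_i(x^*))^{-1}$. Hence $\limsup\nu_s^{1/s}\le(1+k\sigma)^{-1}$. The claim follows from \eqref{e2}, \eqref{e1} and \eqref{e3}.

2) The multipliers with $i\in N$ still decrease geometrically, while $\la_{i,s}/\la_{i,s-1}\to1$ for $i\in Z$. So $\la_{N,s}=o(\nu_s)$, $\zeta_s=o(\nu_s)$ and $\nu_{s-1}/\nu_s\to1$. Dividing \eqref{e2} by $\nu_s$, we obtain $|z_s|_E=o(\nu_s)$. Thus $z_s=O(\nu_s)$ and $z_s=\Pi z_s+o(\nu_s)$.

Let $B$ be the pseudoinverse of $\Pi H\Pi$, and let $Q=J_ZBJ_Z^T$. Applying $\Pi$ to \eqref{lin} gives
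\begin{equation}\label{slow}
z_s=BJ_Z^T\la_{Z,s}+o(\nu_s),\qquad c_Z(x_s)=Q\la_{Z,s}+o(\nu_s).
\end{equation}

We claim that $(Qu,u)>0$ for all nonzero $u\ge0$. Indeed, $(Qu,u)=0$ implies $J_Z^Tu=J_P^T\xi$ for some $\xi$. For small $t>0$ the vector with blocks $(\la_P^*-t\xi,\,tu,\,0)$ then satisfies the Karush--Kuhn--Tucker conditions at $x^*$, so it belongs to $L^*$. By the definition of $P$, this forces $u=0$.

Let $\nu_s'=\sum_{i\in Z}\la_{i,s}$, so that $\nu'_s/\nu_s\to1$. By \eqref{upd} and \eqref{slow},
$$\nu'_{s-1}-\nu'_s=k(Q\la_{Z,s},\la_{Z,s})+o(\nu_s^2).$$
By the claim, the increments of $1/\nu_s'$ eventually lie between two positive constants. Hence $s\nu_s$ stays between two positive constants. The same follows for $s\|\la_s-\la^*\|$, from \eqref{e3} and $\nu_s\le\sqrt m\,\|\la_s-\la^*\|$.

The sequence $u_s=ks\la_{Z,s}$ is bounded, and by \eqref{slow}
$$u_{i,s-1}=u_{i,s}\Big(1-\frac1s\Big)\Big(1+\frac{(Qu_s)_i+o(1)}s\Big).$$
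This is \eqref{LV}. Let $u$ be a cluster point of $u_s$, and put $w=BJ_Z^Tu$. Then
$$J_Pw=0,\qquad J_Zw=Qu,\qquad\Pi(Hw-J_Z^Tu)=0 .$$
Together with Lemma \ref{L:LV}, these are the optimality conditions for \eqref{QP}. The objective of \eqref{QP} is strictly convex on $\ker J_P$, so $w$ does not depend on $u$. It is nonzero because $Z\ne\emptyset$. By \eqref{slow}, $ksz_s\to w$.

Finally, $x_s$ minimizes $L(\cdot,\la_s)$, and $(\la_s,c(x^*))$ decreases geometrically. Hence
$$g_s=L(x^*,\la_s)-L(x_s,\la_s)+(\la_s,c(x^*))=\tfrac12(Hz_s,z_s)+o(s^{-2}),$$
which gives the remaining limit.
\end{proof}

\section{Concluding Remarks}

The ratio in Theorem \ref{T:smooth} is attained. For $f(x)=c(x)=x$ on $\RR$ and a center $y>0$ we have $\la^*=\theta=1/y$, and \eqref{EPM} reduces to
$$\la_s-\la^*=\frac{\la_{s-1}-\la^*}{1+ky}.$$
The ratio tends to $1$ as the center approaches the solution. So the constants in the linear estimates cannot be uniform in $y$, and a better center can make the multipliers converge more slowly.

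In the degenerate case a larger fixed $k$ reduces the constant but does not change the order $1/s$. If the multiplier is unique, then $w$ does not depend on $y$, $k$ or $\la_0$, because on $\ker J_P$ the form $H$ is a positive multiple of the one in \eqref{SO}. The leading error can be removed by extrapolation: $2x_{2s}-x_s=x^*+o(1/s)$.

Our linear estimates are asymptotic. They hold from any start, but we do not bound the number of steps after which they take effect. We have also assumed exact minimization and a fixed center. Corresponding rates for the inexact method of \cite[Section 8]{EDF} remain to be found.

\end{document}
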